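# On the Critical Dimension of Bayes-Optimal Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain randomization and meta-reinforcement learning train a history-dependent policy to maximize reward on average over a prior on simulator parameters. The policy is then deployed at one fixed parameter. For countable learnable model classes, this Bayes-optimal policy is known to have sublinear regret in every model. We determine when the guarantee survives for continuously parameterized communicating Markov decision processes. It holds with one or two parameters and fails with three. Over a horizon $T$, the worst-case regret in smooth $d$-parameter families is of exact order $T^{3/4}$ for $d=1$, $T/\sqrt{\log T\log\log T}$ for $d=2$, and $T$ for $d\ge3$. The linear lower bound holds for a single smooth, identifiable family with strictly positive transitions, a uniform prior, and the true parameter at the center of the range. The upper bounds compare the Bayes-optimal policy with a controller that pauses it, experiments on the fixed environment, and resumes it if the experiment fails.

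## 1 Introduction

A common response to an uncertain simulator is to randomize it. At the start of each training episode, physical parameters are drawn from a box and held fixed, and a policy with memory is trained to maximize its expected reward. The ideal outcome is the *Bayes-optimal policy* for the sampling distribution (Chen et al., 2022). The real system, however, is a single point of the box. Does the policy learn to act optimally at that point as the horizon grows?

Hutter (2002) answered this question affirmatively for countable classes, and suggested that the theory should extend to regular continuous families. Two obstacles stand in the way.

1. **Averaging difficulty.** The known argument divides the prior-average regret by the prior mass of the true model. That mass is now zero. The models that $T$ observations cannot separate from the truth may have mass only $T^{-d/2}$. Dividing an average regret of order $\sqrt T$ by this quantity is uninformative even for $d=1$.

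2. **Exploration difficulty.** Posterior consistency theory (Schwartz, 1965) takes the experiment as given. A Bayes-optimal policy chooses its own experiments, and may never run the one that matters.

We resolve the question, with matching upper and lower bounds in every dimension.

### 1.1 Results and Methodology

Table 1 summarizes Theorems 1 and 2. The worst case is over true parameters and over families with fixed regularity constants. For $d\le2$ the hard family depends on $T$ through one scalar. For $d\ge3$ it does not depend on $T$. In all three rows, a standard optimistic algorithm has regret $O(\sqrt{T\log T})$ at every parameter, so the additional loss is caused by the Bayesian objective.

**Table 1.** The Bayes-optimal policy for a uniform prior on a smooth $d$-parameter family.

| Parameters | Sublinear regret at every parameter | Worst-case regret |
|---|---|---|
| $d=1$ | ✓ | $\Theta(T^{3/4})$ |
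| $d=2$ | ✓ | $\Theta\big(T/\sqrt{\log T\log\log T}\big)$ |
| $d\ge3$ | ✗ | $\Theta(T)$ |

Our starting point is an idea of Wang, Si, Blanchet and Zhou (2023). They show that a history-dependent controller can learn an adversary that commits to one kernel, and that this can break the dynamic programming principle (DPP) of a robust Markov decision process (MDP). We use the idea in the opposite direction. The Bayesian objective does satisfy a DPP on histories. Hence no learning controller, inserted at any history, can improve on a Bayes-optimal policy. Each such controller gives an inequality that the policy must obey.

A heuristic explains the threshold. Suppose the policy keeps earning $\varepsilon$ less than is optimal at the true parameter. Until time $t$ it behaves similarly in all models within distance $t^{-1/2}$, which have mass about $t^{-d/2}$. This costs about $\varepsilon\sum_{t\le T}t^{-d/2}$ in the Bayesian objective. An experiment that would expose the shortfall costs about $1/\varepsilon$. The shortfall can therefore persist only if

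$$\varepsilon^2\sum_{t\le T}t^{-d/2}\lesssim1 .$$

The series diverges exactly when $d\le2$. The extra iterated logarithm at $d=2$ comes from the cost of sequential detection.

### 1.2 Literature Review

Hutter (2002, Theorem 4) bounds the regret of the Bayes-optimal policy by a uniform regret bound divided by the prior weight of the true model. Chen et al. (2022) use the same reduction for domain randomization. Their Theorem 4 covers infinite classes, but it assumes a Lipschitz bound on the value of the Bayes-optimal policy itself. They also give a large class that violates this assumption and has linear regret. Our upper bounds assume only that the policy is Bayes-optimal, and our linear lower bound uses a fixed smooth family with three parameters.

Fudenberg and He (2026) prove uniformly vanishing regret for patient Bayesian agents. Their restriction on the prior keeps the posterior mass of a suitable set bounded below at all times, with high probability. In our setting, the posterior mass near the truth can decay polynomially, and this decay produces the threshold.

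Classical incomplete learning relies on a fixed discount factor (Rothschild, 1974; Easley and Kiefer, 1988). The dogmatic priors of Leike and Hutter (2015) rely on irreversible traps. Our counterexample has neither feature. Its mechanism is related to the paradox of Lindley (1957), in which null-looking data increasingly favor a sharp hypothesis over a diffuse one.

Several tools are borrowed. Experimenting against a fixed kernel and steering by uniformly random actions come from Wang et al. (2023, Sections 5 and 6). Wang and Si (2026) combine a candidate policy, a sequential test and a fallback learner. We use such a combination as a comparison device, with the learner started when the test *passes*. The halving argument in Proposition 1 follows Khas'minskii (1959), and the iterated-logarithm step adapts an idea of Farrell (1964).

### 1.3 Remark on Paper Organization

Section 2 defines the model. Section 3 states the upper bounds, and Section 4 constructs the matching counterexamples. Section 5 concludes. All proofs are in the appendices.

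## 2 Bayesian MDPs: Construction and Definitions

Let $S$ and $A$ be finite state and action spaces. Fix a reward $r:S\times A\to[0,1]$ and an initial state $s_0$. Let $\{p_\theta:\theta\in\Theta\}$ be a measurable family of transition kernels, and let $\nu$ be a prior on $\Theta$.

Throughout, **every $p_\theta$ has diameter at most $D$**, where $D\ge1$ is an integer. That is, for all states $s,s'$, some deterministic stationary policy reaches $s'$ from $s$ in expected time at most $D$.

A policy $\pi$ maps each history $H_t=(X_0,A_0,\dots,X_t)$ to a distribution on $A$. Write $P^\pi_\theta$ for the law of the trajectory and $r_t=r(X_t,A_t)$. The value and the regret are

$$v_T(\pi,\theta)=E_\theta^\pi\sum_{t<T}r_t,\qquad \mathrm{Reg}_T(\pi,\theta)=\max_{\pi'}v_T(\pi',\theta)-v_T(\pi,\theta).$$

Chen et al. (2022) call this regret the sim-to-real gap.

**Definition 1 (Bayes optimality and consistency).** A policy is *Bayes-optimal for horizon $T$* if it maximizes $\int v_T(\pi,\theta)\,\nu(d\theta)$. Bayes-optimal learning is *consistent at $\theta^*$* if $\mathrm{Reg}_T(\pi_T,\theta^*)=o(T)$ for every sequence of Bayes-optimal policies $\pi_T$.

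We measure the distance between models by

$$\delta(\theta,\theta')=\max_{s,a,s'}\left|\log\frac{p_\theta(s'|s,a)}{p_{\theta'}(s'|s,a)}\right|,$$

with the convention $0/0=1$. Given $\theta^*\in\Theta$, let $B(x)=\{\theta:\delta(\theta,\theta^*)\le x\}$.

**Definition 2 (Thickness).** For real $d,\kappa>0$, the prior is *$(d,\kappa)$-thick at $\theta^*$* if $\nu(B(x))\ge\kappa x^d$ for all $x\in(0,1]$.

For $T\ge16$, define the rate

$$\Gamma_d(T)=\begin{cases}T^{1/2+d/4},&0<d<2,\\[2pt] T/\sqrt{\log T\,\log\log T},&d=2,\\[2pt] T,&d>2.\end{cases}$$

## 3 Consistency up to Dimension Two

**Theorem 1.** Suppose that $\nu$ is $(d,\kappa)$-thick at $\theta^*$ with $0<d\le2$. For every $T\ge16$, every Bayes-optimal policy $\pi$ satisfies

$$\mathrm{Reg}_T(\pi,\theta^*)\le C\,\Gamma_d(T),$$

where $C$ depends only on $|S|,|A|,D,d$ and $\kappa$.

Apart from the diameter bound, the theorem places no condition on the models or the prior away from $\theta^*$.

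**Corollary 1.1.** Let $\Theta=[-1,1]^d$ with $d\in\{1,2\}$. Suppose that $\theta\mapsto p_\theta$ is Lipschitz, that the nonzero transition probabilities are bounded away from zero, and that the prior density is bounded away from zero. Then every Bayes-optimal policy satisfies $\sup_\theta\mathrm{Reg}_T(\pi,\theta)=O(\Gamma_d(T))$. In particular, consistency holds at every parameter.

*Proof.* By continuity, all the kernels have the same support. Hence $\delta(\theta,\theta')=O(\|\theta-\theta'\|)$, and the prior is $(d,\kappa)$-thick at every point with a common $\kappa$. ∎

The proof of Theorem 1, given in Appendix B, has two parts. First, once a Bayes-optimal policy has earned a high reward over one short block, it maintains nearly that level for the rest of the horizon. This part holds in every dimension. Second, when $d\le2$, such a block is likely to occur early. Otherwise the following controller would improve the Bayesian objective.

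> **Policy 1: Pause and Probe**
>
> *Input:* a policy $\pi$, a history ending in state $s$, a stationary rule $\pi^\circ$, a target $\bar\rho$, an allowance $b$, and a length $m$.
>
> 1. Pause $\pi$. Take uniformly random actions until the state is $s_0$.
> 2. Follow $\pi^\circ$ for at most $m$ steps. The probe *fails* as soon as the sum of $\bar\rho-r_t$ over these steps exceeds $b$. Otherwise it *passes*.
> 3. After a pass, run the learning algorithm UCRL2 (Jaksch et al., 2010).
> 4. After a failure, take uniformly random actions until the state is $s$. Delete the detour from the record and resume $\pi$.

Step 4 relies on the kernel being fixed over time. A failed probe leaves the subsequent behavior of $\pi$ unchanged in every model. We can therefore bound its cost without knowing what $\pi$ does.

## 4 Absence of Consistency: Counterexamples

Let $\Theta=[-1,1]^k$, and let $\|\cdot\|$ denote the maximum norm. Suppose that

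$$\nu(\|\theta\|\le x)=x^d\qquad\text{for all }x\in[0,1]. \tag{4.1}$$

The uniform prior gives $d=k$. Any real $d>0$ is obtained with $k=1$ and density $\frac d2|\theta|^{d-1}$.

Fix a $C^\infty$ function $\psi:\mathbb R^k\to[0,1]$ that equals $1$ for $\|\theta\|\le1/8$ and $0$ for $\|\theta\|\ge1/4$. Put $\chi(\theta)=\psi(2\theta)+\psi(\theta/2)-1$. Then $|\chi|\le1$, and

$$\begin{aligned}&\chi=1\ \text{ if }\|\theta\|\le\tfrac1{16}, &&\chi=-1\ \text{ if }\|\theta\|\ge\tfrac12,\\ &\psi=1\ \text{ wherever }\chi>0,\qquad &&\psi=0\ \text{ wherever }\chi<0.\end{aligned}\tag{4.2}$$

**Example 1.** Let $0<\varepsilon\le2^{-13}$. The state is $(Y,Z,Z')\in\{0,1\}\times\{\pm1\}^k\times\{\pm1\}^k$, and the reward is $Y$. There are two actions, *safe* ($a=0$) and *risky* ($a=1$). From any state, the coordinates of the next state are independent, with

$$E[Y]=\tfrac12+a\varepsilon\chi(\theta),\qquad E[Z]=\psi(\theta)\theta,\qquad E[Z']=a\varepsilon\theta .$$

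All transition probabilities are at least $3^{-(2k+1)}$. The map $\theta\mapsto p_\theta$ is $C^\infty$, with each derivative bounded uniformly in $\varepsilon$. Thus the diameter bound and $(d,\kappa)$-thickness at $0$ hold with constants independent of $\varepsilon$. The coordinate $Z'$ makes the map injective with injective derivative, so the family is identifiable.

**Theorem 2.** Assume (4.1). There are $c>0$ and $T_0$, depending only on $k$ and $d$, such that the following holds for all $T\ge T_0$. In Example 1 with $\varepsilon=c\,\Gamma_d(T)/T$, every Bayes-optimal policy $\pi$ satisfies

$$\mathrm{Reg}_T(\pi,0)\ge\frac c8\,\Gamma_d(T).$$

For $d\le2$, this matches Theorem 1. For $d>2$, the family does not depend on $T$, and Bayes-optimal learning is inconsistent at $\theta=0$.

The proof is in Appendix C. Every model that favors the risky action, except $\theta=0$, eventually reveals itself through the free signal $Z$. For $d>2$, the waiting time has finite prior mean, so waiting can be cheaper than experimenting at every horizon. At $\theta=0$, however, the signal looks exactly as it does in the models that favor the safe action.

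## 5 Conclusion and Future Works

The consistency of Bayes-optimal reinforcement learning extends from countable classes to regular families with at most two parameters. With three or more, smoothness, identifiability and a uniform prior do not suffice. Two questions remain.

- Example 1 is smooth but not real-analytic. Do analytic families have the same threshold?
- For $d\le2$, what is the worst rate at a fixed parameter of a family that does not vary with $T$?

# Appendices

## A Auxiliary Results

In Appendices A and B, fix $T\ge16$, a Bayes-optimal policy $\pi$, and a point $\theta^*$ at which $\nu$ is $(d,\kappa)$-thick. Positive constants $c,C$ depend only on $|S|,|A|,D,d,\kappa$ and may change between lines.

Write $P_\theta=P^\pi_\theta$ and $P_*=P_{\theta^*}$. Let $Q$ be the joint law of $\theta\sim\nu$ and the trajectory under $\pi$.

### A.1 Standard Facts

**Gain and bias.** For each $\theta$, let $\rho_\theta\in[0,1]$ be the optimal long-run average reward. There is a function $h_\theta:S\to[0,D]$ such that

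$$\Delta_\theta(s,a):=\rho_\theta+h_\theta(s)-r(s,a)-p_\theta h_\theta(s,a)$$

satisfies $\min_a\Delta_\theta(s,a)=0$ for every $s$ (Puterman, 1994; Bartlett and Tewari, 2009). Here $p_\theta h(s,a)=\sum_{s'}p_\theta(s'|s,a)h(s')$. We choose $h_\theta$ measurably and write $\rho_*=\rho_{\theta^*}$ and $h_*=h_{\theta^*}$.

Call $\Delta_t=\Delta_\theta(X_t,A_t)\ge0$ the *loss* at time $t$. In model $\theta$, under any policy,

$$\rho_\theta-r_t-\Delta_t=h_\theta(X_{t+1})-h_\theta(X_t)-\xi_t,\tag{A.1}$$

where $\xi_t=h_\theta(X_{t+1})-p_\theta h_\theta(X_t,A_t)$ is a martingale difference. Hence, for every integrable stopping time $\tau$,

$$\Big|E\sum_{t<\tau}(\rho_\theta-r_t-\Delta_t)\Big|\le D.\tag{A.2}$$

**Concentration.** Suppose that martingale differences $\xi_t$ each lie, conditionally, in an interval of length $D$. Hoeffding's lemma and Ville's inequality give

$$P\Big(\exists n:\ \sum_{t<n}\xi_t\ge x+\varepsilon n\Big)\le e^{-8\varepsilon x/D^2}\qquad(x,\varepsilon>0).\tag{A.3}$$

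Set $\varphi(n)=C_0\sqrt{n\log T}$ and $R=\varphi(T)$, where $C_0\ge D$ is a sufficiently large constant. By (A.1) and Azuma's inequality, for any model, policy, initial state and time interval $I$,

$$P\Big(\Big|\sum_{t\in I}(\rho_\theta-r_t-\Delta_t)\Big|>\varphi(|I|)\Big)\le T^{-(d+4)}.\tag{A.4}$$

Let $\mathcal E$ be the event, for the pair consisting of $\theta$ and the trajectory, that no interval $I\subseteq[0,T)$ has such a deviation. Then $Q(\mathcal E^c)\le T^{-(d+2)}$.

**Learning.** From any initial state, UCRL2 with confidence parameter $\eta$ satisfies

$$T\rho_\theta-\sum_{t<T}r_t\le34D|S|\sqrt{|A|T\log(T/\eta)}$$

with probability at least $1-\eta$ (Jaksch et al., 2010, Theorem 2). Take $\eta=1/T$. By (A.2), after enlarging $C_0$, its expected loss over at most $T$ steps is at most $R-D$ in every model.

**Steering.** By Markov's inequality, some deterministic policy reaches a given state within $2D$ steps with probability at least $1/2$. Uniformly random actions therefore do so with probability at least $|A|^{-2D}/2$. Their expected hitting time is at most $L:=4D|A|^{2D}$ in every model.

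### A.2 The Dynamic Programming Inequality

Let $W_t=\sum_{u=t}^{T-1}\Delta_u$, with $W_T=0$.

**Lemma 1.** Fix a realization of $H_t$ with positive $Q$-probability. Let $w'(\theta)$ be the expected loss in model $\theta$ of any alternative continuation over the remaining $T-t$ steps. Then

$$E_Q[W_t\mid H_t]\le E_Q[w'(\theta)\mid H_t]+D.$$

In particular, $E_Q[W_t\mid H_t]\le R$.

*Proof.* Changing the continuation at this history cannot increase its posterior expected reward, since $\pi$ is Bayes-optimal. By (A.1), the expected reward of a continuation in model $\theta$ equals

$$(T-t)\rho_\theta+h_\theta(X_t)-Eh_\theta(X_T)-(\text{its expected loss}).$$

The term $Eh_\theta(X_T)$ differs by at most $D$ between two continuations. This proves the first claim. The second follows by using UCRL2 as the alternative. ∎

### A.3 Change of Measure

**Lemma 2.**

(i) If $\delta(\theta,\theta')\le x\le1$ and the event $F$ is determined by $H_n$, then $P_\theta(F)\le e^{7nx^2}P_{\theta'}(F)^{2/3}$.

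(ii) If $F$ is determined by $H_T$, then $P_*(F)\le(e/\kappa)\,T^d\,Q(F)$.

*Proof.* (i) Under $P_{\theta'}$, each one-step likelihood ratio $z$ has conditional mean $1$ and satisfies $|z-1|\le2x$. Its conditional third moment is

$$1+3E(z-1)^2+E(z-1)^3\le1+20x^2.$$

The likelihood ratio of $H_n$ thus has third moment at most $e^{20nx^2}$. Hölder's inequality gives the claim.

(ii) For $\theta\in B(1/T)$ we have $P_\theta(F)\ge e^{-1}P_*(F)$. Integrate over this ball, which has mass at least $\kappa T^{-d}$. ∎

## B Proof of Theorem 1

For $\varepsilon\in(0,1]$, let $m=\lceil4C_0^2\varepsilon^{-2}\log T\rceil$, so that

$$\varphi(m)\le\varepsilon m/2.\tag{B.1}$$

Divide time into consecutive blocks of length $m$. A block contained in $[0,T)$ is *good* if its average reward is at least $\rho_*-4\varepsilon$. Let $\tau_\varepsilon$ be the right endpoint of the first good block, or $T$ if there is none. This is a stopping time for the observed history.

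The theorem rests on two propositions, both valid for every $d>0$.

**Proposition 1 (A good block has a lasting effect).** There is a constant $C_1$ such that, for all $\varepsilon\in(0,1]$ and $0\le t<t'\le T$,

$$P_*\Big(\tau_\varepsilon\le t,\ \ \sum_{u=t}^{t'-1}(\rho_*-5\varepsilon-r_u)>C_1R\log T\Big)\le C/T^2.$$

**Proposition 2 (Nearby models cannot wait long on average).** Let $\varepsilon\in[T^{-1/2},1]$ and $U_\varepsilon=B(\varepsilon/(2D))$. There is an integer $t_\varepsilon$ with $4D^2/\varepsilon^2\le t_\varepsilon\le C_2R(\log T)^2/\varepsilon$, where $C_2\ge1$ is a constant, such that

$$\sum_{u=t_\varepsilon}^{T-1}Q(\theta\in U_\varepsilon,\ \tau_\varepsilon>u)\le C/\varepsilon^2.$$

*Proof of Theorem 1.* Since regret is at most $T$, we may assume that $T$ exceeds a large constant. Put $a_\varepsilon(t)=P_*(\tau_\varepsilon>t)$. By (A.2),

$$\mathrm{Reg}_T(\pi,\theta^*)\le D+E_*\sum_{u<T}(\rho_*-r_u).$$

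Time $0$ contributes at most $1$. Split $[1,T)$ into intervals $[t,t')$, where $t$ is a power of two and $t'=\min\{2t,T\}$. For each interval, consider

$$V=\frac1{t'-t}\Big(\sum_{u=t}^{t'-1}(\rho_*-r_u)-C_1R\log T\Big)\le1.$$

Proposition 1 gives $P_*(V>5\varepsilon)\le a_\varepsilon(t)+C/T^2$. Integrating this tail yields

$$E_*\sum_{u=t}^{t'-1}(\rho_*-r_u)\le CR\log T+5t\int_0^1a_\varepsilon(t)\,d\varepsilon.\tag{B.2}$$

Now suppose that $\varepsilon\ge T^{-1/2}$ and $t_\varepsilon\le u\le t$. The ball $B(u^{-1/2})$ lies in $U_\varepsilon$ and has mass at least $\kappa u^{-d/2}$. By Lemma 2(i),

$$P_\theta(\tau_\varepsilon>u)\ge e^{-11}a_\varepsilon(t)^{3/2}\qquad\text{for all }\theta\in B(u^{-1/2}).\tag{B.3}$$

Proposition 2 therefore implies

$$a_\varepsilon(t)^{3/2}\sum_{u=t_\varepsilon}^{t}u^{-d/2}\le C/\varepsilon^2.\tag{B.4}$$

We will also use the identity

$$\int_0^\infty\min\{y,(\varepsilon^2x)^{-2/3}\}\,d\varepsilon=4y^{1/4}x^{-1/2}\qquad(x,y>0).\tag{B.5}$$

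**The case $0<d<2$.** If $2C_2R(\log T)^2/t\le\varepsilon\le1$, then $\varepsilon\ge T^{-1/2}$ and $t_\varepsilon\le t/2$. For such $\varepsilon$, (B.4) gives $a_\varepsilon(t)\le C(\varepsilon^2t^{1-d/2})^{-2/3}$. For smaller $\varepsilon$, use $a_\varepsilon(t)\le1$. By (B.5), the right side of (B.2) is at most

$$CR(\log T)^2+Ct^{1/2+d/4}.$$

Summing over powers of two gives $C\sqrt T(\log T)^{7/2}+CT^{1/2+d/4}\le C\,\Gamma_d(T)$.

**The case $d=2$.** Write $\Lambda=\log T$. The intervals with $t<T^{0.9}$ contribute at most $2T^{0.9}$ in total. Fix $t\ge T^{0.9}$ and $\varepsilon\in[1/\Lambda,1]$, and abbreviate $a=a_\varepsilon(t)$. Since $t_\varepsilon\le T^{0.6}$ for large $T$, (B.4) gives

$$a\le C(\varepsilon^2\Lambda)^{-2/3}.\tag{B.6}$$

We improve this bound when $a\ge\Lambda^{-1/5}$. Let $K$ be the largest power of two not exceeding $(\log\Lambda)/42$, and let

$$\mathcal I=\{i\in\mathbb N:\ T^{0.6}\le2^i\le T^{0.8}\}.$$

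For large $T$, we have $K\ge2$, $|\mathcal I|\ge c\Lambda$, and $K2^i\le t$ for all $i\in\mathcal I$.

A trajectory belongs to at most $\log_2K$ of the events $F_i=\{2^i<\tau_\varepsilon\le K2^i\}$. Hence at least half of the indices $i\in\mathcal I$ satisfy $P_*(F_i)\le2(\log_2K)/|\mathcal I|$. For such an index and any $\theta\in B(2^{-i/2})$, Lemma 2(i) gives, for large $T$,

$$P_\theta(F_i)\le e^{7K}P_*(F_i)^{2/3}\le C\Lambda^{1/6}\Big(\frac{\log K}{\Lambda}\Big)^{2/3}\le\Lambda^{-2/5}.$$

Since $a^{3/2}\ge\Lambda^{-3/10}$, subtracting this from (B.3) with $u=2^i$ shows that

$$P_\theta(\tau_\varepsilon>K2^i)\ge\tfrac12e^{-11}a^{3/2}.$$

The ball $B(2^{-i/2})$ has mass at least $\kappa2^{-i}$. Thus the times $u\in(K2^{i-1},K2^i]$ contribute at least $cKa^{3/2}$ to the sum in Proposition 2. These ranges are disjoint, so $c\Lambda Ka^{3/2}\le C/\varepsilon^2$.

Together with (B.6), this shows that in all cases

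$$a\le C\min\{1,(\varepsilon^2\Lambda K)^{-2/3}\}+C\min\{\Lambda^{-1/5},(\varepsilon^2\Lambda)^{-2/3}\}.$$

By (B.5),

$$\int_0^1a_\varepsilon(t)\,d\varepsilon\le\Lambda^{-1}+C(\Lambda K)^{-1/2}+C\Lambda^{-11/20}\le\frac{C}{\sqrt{\Lambda\log\Lambda}}.$$

Summing (B.2) over powers of two completes the proof. ∎

### B.1 Proof of Proposition 1

On $\mathcal E\cap\{\tau_\varepsilon\le t\}$, some block has total reward at least $m(\rho_*-4\varepsilon)$. Losses are nonnegative, so that reward is also at most $m\rho_\theta+\varphi(m)$. By (B.1),

$$\rho_\theta\ge\rho_*-5\varepsilon\qquad\text{on }\mathcal E\cap\{\tau_\varepsilon\le t\}.\tag{B.7}$$

Set $\sigma_0=t$. Let $\sigma_{i+1}$ be the first $n\in(\sigma_i,T]$ such that

$$\sum_{u=\sigma_i}^{n-1}(\rho_*-5\varepsilon-r_u)\ge3R,$$

and set $\sigma_{i+1}=\infty$ if there is none. These are stopping times for the observed history, as their definition does not involve $\theta$. Let $x_i=Q(\tau_\varepsilon\le t,\ \sigma_i<\infty)$.

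On $\mathcal E\cap\{\tau_\varepsilon\le t,\ \sigma_{i+1}<\infty\}$, (B.7) and the definition of $\mathcal E$ give $W_{\sigma_i}\ge3R-R=2R$. Lemma 1 gives $E_Q[W_{\sigma_i}\mid H_{\sigma_i}]\le R$ on $\{\sigma_i<\infty\}$. By the conditional Markov inequality,

$$x_{i+1}\le\tfrac12x_i+T^{-(d+2)}.$$

Hence $x_j\le3T^{-(d+2)}$ for $j=\lceil(d+2)\log_2T\rceil$.

Each completed segment $[\sigma_i,\sigma_{i+1})$ has sum less than $3R+1$, and each incomplete segment has sum less than $3R$. So if the sum over $[t,t')$ exceeds $j(3R+1)$, then $\sigma_j<\infty$. Choose $C_1$ with $C_1R\log T\ge j(3R+1)$. The event in the proposition then has $Q$-probability at most $3T^{-(d+2)}$. It is determined by $H_T$, so Lemma 2(ii) finishes the proof. ∎

### B.2 Proof of Proposition 2

Write $\tau=\tau_\varepsilon$. We apply Policy 1 with length $m$, target $\bar\rho=\rho_*-2\varepsilon$, allowance $b=D+D^2/\varepsilon$, and a rule $\pi^\circ$ satisfying $\Delta_{\theta^*}(s,\pi^\circ(s))=0$ for all $s$. Since $C_0\ge D$, we have $b\le\varepsilon m/2$.

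Let $q_\theta$ be the probability that the probe passes in model $\theta$. The probe always starts at $s_0$, so $q_\theta$ does not depend on the preceding history.

**Step 1: Which models pass.** For $\theta\in U_\varepsilon$, we have $|p_\theta-p_{\theta^*}|\le(\varepsilon/D)\,p_{\theta^*}$ entrywise. Hence $|p_\theta h_*-p_{\theta^*}h_*|\le\varepsilon$. While $\pi^\circ$ is followed in model $\theta$,

$$\rho_*-r_u\le\varepsilon+h_*(X_{u+1})-h_*(X_u)-\xi'_u,$$

where $\xi'_u=h_*(X_{u+1})-p_\theta h_*(X_u,A_u)$. Taking long-run averages shows that $\rho_\theta\ge\rho_*-\varepsilon$. Failure after $n$ steps requires $-\sum_{u<n}\xi'_u>D^2/\varepsilon+\varepsilon n$. By (A.3), the probe fails with probability at most $e^{-8}$. Thus

$$q_\theta\ge\tfrac12\quad\text{and}\quad\rho_\theta\ge\rho_*-\varepsilon\qquad\text{for }\theta\in U_\varepsilon.\tag{B.8}$$

If instead $\rho_\theta<\rho_*-3\varepsilon$, then passing implies

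$$\sum_{u<m}(\rho_\theta-r_u-\Delta_u)<b-\varepsilon m\le-\varphi(m).$$

By (A.4),

$$q_\theta\le1/T\qquad\text{whenever }\rho_\theta<\rho_*-3\varepsilon.\tag{B.9}$$

**Step 2: The cost of a probe.** Define

$$G_\theta=(\rho_\theta-\rho_*+4\varepsilon)\,\mathbf 1\{\rho_\theta\ge\rho_*-3\varepsilon\}\ \in\ \{0\}\cup[\varepsilon,5].$$

Over the probe, the sum of $\bar\rho-r_u$ is at most $b+1$. The sum of $\rho_\theta-r_u$ is therefore at most $mG_\theta+b+1$. The steering stages last at most $2L$ steps in expectation. By (A.2), the expected loss of the whole detour is at most $mG_\theta+C/\varepsilon$.

Fix a history $H_t$ of positive probability, with $t<T$. Let $w(\theta)$ be the expected remaining loss of $\pi$ in model $\theta$. Losses are nonnegative, so cutting Policy 1 off at time $T$ can only reduce its loss. Its expected remaining loss is thus at most

$$mG_\theta+C/\varepsilon+q_\theta R+(1-q_\theta)\,w(\theta).$$

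Apply Lemma 1 and cancel the last term. This gives

$$E_Q[q_\theta W_t\mid H_t]\le E_Q[q_\theta R+mG_\theta\mid H_t]+C/\varepsilon.\tag{B.10}$$

**Step 3: A common weight.** Put

$$\alpha=\frac1{\varepsilon R}\le1,\qquad f_\theta=(q_\theta+\alpha)G_\theta\le10,\qquad\ell=2m\varepsilon R\ge m.$$

By (B.9), $q_\theta R\le(R/\varepsilon)f_\theta+C$. Also $mG_\theta\le m\varepsilon Rf_\theta$ and $R/\varepsilon\le m\varepsilon R$. Lemma 1 gives $\alpha E_Q[W_t\mid H_t]\le1/\varepsilon$. Adding this last inequality to (B.10), we obtain

$$E_Q[(q_\theta+\alpha)W_t\mid H_t]\le\ell\,E_Q[f_\theta\mid H_t]+C/\varepsilon.\tag{B.11}$$

**Step 4: A recursion.** Define

$$g(t)=E_Q[f_\theta\mathbf 1\{\tau>t\}],\qquad\Phi(t)=\sum_{u=t}^{T-1}g(u)=E_Q[f_\theta(\tau-t)^+].$$

On $\{\tau>t\}$, all but at most $2m$ steps of $[t,\tau)$ lie in blocks that are contained in this interval and are not good. Suppose that $\mathcal E$ holds and $G_\theta>0$. Then each such block has loss at least $mG_\theta-\varphi(m)\ge mG_\theta/2$. Consequently,

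$$W_t\ge\tfrac12G_\theta(\tau-t-2m)\qquad\text{on }\mathcal E\cap\{\tau>t\},$$

and this is trivially true when $G_\theta=0$.

Multiply (B.11) by $\mathbf 1\{\tau>t\}$ and take expectations. We get

$$\tfrac12\Phi(t)-m\,g(t)-5T\,Q(\mathcal E^c)\le\ell\,g(t)+C/\varepsilon.$$

Hence $\Phi(t)\le4\ell\,g(t)+C_3/\varepsilon$ for a constant $C_3$. Since $g(t)=\Phi(t)-\Phi(t+1)$,

$$\Phi(t+1)-\frac{C_3}\varepsilon\le\Big(1-\frac1{4\ell}\Big)\Big(\Phi(t)-\frac{C_3}\varepsilon\Big).$$

As $\Phi(0)\le10T$, it follows that $\Phi(t)\le C_3/\varepsilon+10Te^{-t/(4\ell)}$ for all $t\le T$.

Set $t_\varepsilon=\lceil4\ell\log T\rceil$, which satisfies the stated bounds. If $t_\varepsilon\ge T$, the sum in the proposition is empty. Otherwise $\Phi(t_\varepsilon)\le C/\varepsilon$. By (B.8), $f_\theta\ge\varepsilon$ on $U_\varepsilon$, so dividing by $\varepsilon$ proves the proposition. ∎

## C Proof of Theorem 2

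In this appendix, constants depend only on $k$ and $d$. In Example 1, the risky action is optimal when $\chi(\theta)>0$, and the safe action is optimal when $\chi(\theta)<0$. The regret equals $\varepsilon|\chi(\theta)|$ times the expected number of suboptimal actions at times $t\le T-2$.

**Lemma 3.** For every $\eta>0$ there is $c>0$, depending only on $k,d,\eta$, such that the following holds for all $T\ge16$. The value $\varepsilon=c\,\Gamma_d(T)/T$ is at most $2^{-13}$, and some policy $\hat\pi$ satisfies

$$\int\mathrm{Reg}_T(\hat\pi,\theta)\,\nu(d\theta)\le\eta/\varepsilon.$$

*Proof of Theorem 2.* Apply Lemma 3 with $\eta=(1-2^{-d})/(8(k+17))$. Let $\pi$ be Bayes-optimal, and let $N$ count its risky actions at times $t\le T-2$.

The set $\{\|\theta\|>1/2\}$ has prior mass $1-2^{-d}$, and the regret there is $\varepsilon E^\pi_\theta N$. The prior-average regret of $\pi$ is at most $\eta/\varepsilon$. Hence some $\theta^\circ$ in this set satisfies

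$$E^\pi_{\theta^\circ}N\le\frac1{8(k+17)\varepsilon^2}.\tag{C.1}$$

The models $\theta^\circ$ and $0$ have the same transitions under the safe action. Under the risky action, their one-step Kullback–Leibler divergence is at most

$$\frac{4\varepsilon^2}{1/4-\varepsilon^2}+k\varepsilon^2\le(k+17)\varepsilon^2,$$

by the Bernoulli bound $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$. The chain rule and (C.1) bound the divergence between the two laws of $H_{T-1}$ by $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

Since $d>0$, we have $\varepsilon^2T\to\infty$. For large $T$, (C.1) and Markov's inequality give $P^\pi_{\theta^\circ}(N\ge(T-1)/2)\le1/4$. Therefore $P^\pi_0(N<(T-1)/2)\ge1/2$. At $\theta=0$, each safe action costs $\varepsilon$, so

$$\mathrm{Reg}_T(\pi,0)\ge\frac{\varepsilon(T-1)}4\ge\frac c8\,\Gamma_d(T).\qquad∎$$

### C.1 Proof of Lemma 3

Let $J=\lfloor\log_2T\rfloor$, and fix $\gamma\ge1$ with $4ke^{-2\gamma}\le\eta/2$. For $0\le j\le J$, define

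$$\gamma_j=\begin{cases}\gamma+J-j,&d<2,\\ \gamma+\log(J+1),&d=2,\\ \gamma+j,&d>2.\end{cases}$$

In each case,

$$\sum_{j=0}^Je^{-2\gamma_j}\le2e^{-2\gamma},\qquad1\le\Psi:=\sum_{j=0}^J2^{j(1-d/2)}\gamma_j^{d/2}\le C_\gamma\Big(\frac T{\Gamma_d(T)}\Big)^2,\tag{C.2}$$

where $C_\gamma$ depends only on $d$ and $\gamma$.

The policy $\hat\pi$ plays safe at time $0$, at a cost of at most $\varepsilon$. At time $n=2^j$, it computes the mean $\bar Z$ of $Z_1,\dots,Z_n$ and sets the budget

$$\beta_j=\frac1\varepsilon\Big(\frac{n\|\bar Z\|^2}4-\gamma_j\Big)^+.$$

During $[n,2n)$, it plays risky until the running sum of $\frac12-Y_{t+1}$ within this interval reaches $\beta_j$. It then plays safe for the rest of the interval. If $\beta_j=0$, it plays safe throughout. We bound the regret of each interval according to the sign of $\chi(\theta)$.

**Models with $\chi(\theta)<0$.** By (4.2), $Z$ has mean zero. Hoeffding's inequality gives $P(n\|\bar Z\|^2/4>x)\le2ke^{-2x}$. By Wald's identity, the regret of the interval equals the expected running sum when risky play ends. It is therefore at most

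$$E\big[(\beta_j+\tfrac12)\mathbf 1\{\beta_j>0\}\big]\le\frac{ke^{-2\gamma_j}}\varepsilon+ke^{-2\gamma_j}\le\frac{2ke^{-2\gamma_j}}\varepsilon.\tag{C.3}$$

**Models with $\chi(\theta)>0$.** By (4.2), $Z$ has mean $\theta$. Put $v=n\|\theta\|^2$, and suppose that $v\ge32\gamma_j$. Apply Hoeffding's inequality to a coordinate of $\theta$ with largest absolute value. With probability at least $1-e^{-v/8}$, we have $\|\bar Z\|\ge\|\theta\|/2$, and then $\beta_j\ge v/(32\varepsilon)$. On this event there are two cases.

- If $\|\theta\|>1/16$, then $\beta_j\ge n/(2^{13}\varepsilon)\ge n$. The running sum never exceeds $n/2$, so risky play is not stopped.
- If $\|\theta\|\le1/16$, then $\chi(\theta)=1$ and the increments have mean $-\varepsilon$. By (A.3) with $D=1$, risky play is stopped with probability at most $e^{-8\varepsilon\beta_j}\le e^{-v/4}$.

For every value of $v$, the regret of the interval is thus at most $\varepsilon n\big(\mathbf 1\{v<32\gamma_j\}+2e^{-v/8}\big)$. By (4.1), its prior average is at most

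$$\varepsilon n\Big[\Big(\frac{32\gamma_j}n\Big)^{d/2}+2d\int_0^1x^{d-1}e^{-nx^2/8}\,dx\Big]\le C\varepsilon\,n^{1-d/2}\gamma_j^{d/2}.\tag{C.4}$$

Models with $\chi(\theta)=0$ have no regret. Summing (C.3) and (C.4) over $j$ and using (C.2), we obtain

$$\int\mathrm{Reg}_T(\hat\pi,\theta)\,\nu(d\theta)\le\frac{4ke^{-2\gamma}}\varepsilon+C\varepsilon\Psi\le\frac{\eta/2+CC_\gamma c^2}\varepsilon.$$

Choose $c\le2^{-13}$ with $CC_\gamma c^2\le\eta/2$. Since $\Gamma_d(T)\le T$, this also ensures $\varepsilon\le2^{-13}$. ∎
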